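\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\renewcommand\thealgorithm{\Alph{algorithm}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\law}{law}

\begin{document}
\begin{frontmatter}

\title{Memory Versus Messages: Lower Bounds for Safe Event Triggers in Parallel Machine Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Convergence proofs for event-triggered training need each parameter to stay within a threshold of the value sent last. Checking this directly takes a second copy of the model. EventGraD watches one norm per parameter instead, which does not enforce the bound. We study how far a trigger of this kind can be improved. Consider any trigger that reads only the two latest values of a parameter with $d$ entries, keeps $b$ bits between iterations, and enforces the bound with probability one. Suppose that isotropic Gaussian gradient noise dominates the updates over a long run, and that the threshold is $\sqrt\tau$ times the noise of one step, with $\tau$ large. With a full copy, the fraction of iterations that carry a message is of order $1/\tau$. For $\log(d\tau)\lesssim b\le d$, we prove that the best fraction is $\min\{1/\sqrt\tau,\,d/(b\tau)\}$, up to a factor $\mathcal{O}(\log(2d/b))$. A trigger with few bits therefore obtains only the square root of the saving, and adding up step lengths is asymptotically optimal among such triggers. We also prove that a trigger which, on every path, fires beyond distance $\delta$ and is silent within distance $r$ needs $d\log_2\frac{\delta+r}{\delta-r}$ bits. This is tight up to an additive logarithmic term.
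\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Large neural networks are trained on many processing elements (PEs) at once, and both the network and the memory of each PE limit the size of the model. Event-triggered communication relieves the network. A PE sends a parameter, meaning one weight or bias tensor, only when that parameter has moved far enough. In between, its neighbors work with the last value they received. The analysis of such a method rests on the inequality
\begin{equation}
\label{eq:safe}
\|x_k-\hat x_k\|\le\delta ,
\end{equation}
where $x_k\in\R^d$ is the parameter at iteration $k$, $\hat x_k$ is the value sent last, and $\delta$ is a bound on the threshold.

The direct way to enforce~\eqref{eq:safe} is to store $\hat x_k$, which costs one more copy of the model. The EventGraD algorithm of Ghosh, Aquino and Gupta~\cite{eventgrad} suggests something much cheaper. As described and illustrated in Section~4 of that paper, it compares $\|x_k\|$ with $\|\hat x_{k-1}\|$, so that it keeps only a few scalars per parameter. Its convergence analysis, however, uses~\eqref{eq:safe}. These are different conditions: a parameter can travel around a sphere without setting off a norm trigger that has a positive threshold. It is natural to ask whether a better choice of a few scalars would enforce~\eqref{eq:safe} and keep the saving in messages.

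We show that no such choice exists when isotropic Gaussian gradient noise dominates the updates. Let each step contain noise of size $s$, and let $\tau=\delta^2/s^2$ be large. A full copy reduces the number of messages by a factor of order $\tau$. A trigger that enforces~\eqref{eq:safe} with probability one and keeps $b$ bits reduces it by a factor of at most
\[
\max\Big\{(1+\varepsilon)\sqrt\tau,\;\; C_\varepsilon\,\frac{b}{d}\,\tau\ln\frac{2d}{b}\Big\},\qquad \log_2\tau\le b\le d .
\]
This holds even though the trigger sees $x_{k-1}$ and $x_k$ exactly and has unlimited computing power. We give triggers that attain the first term asymptotically and, once $b$ exceeds a multiple of $\log d$, the second up to the logarithm and a constant.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:probform} defines the model. Section~\ref{sec:alg} describes two triggers, and Section~\ref{sec:analysis} states the bounds. Section~\ref{sec:impl} discusses what they mean for an implementation and Section~\ref{sec:conc} concludes. The proofs are in the appendix.

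\section{Related Work}
\label{sec:related}

\textbf{Event-Triggered Training - } Decentralized stochastic gradient descent (SGD) with triggers is analyzed by George and Gurram~\cite{george}, in SPARQ-SGD~\cite{sparq}, in EventGraD~\cite{eventgrad} and recently by Zhai et al.~\cite{zhai}. These works bound the optimization error in terms of the thresholds. They do not study the memory needed to enforce a threshold.

\textbf{Lower Bounds on Communication - } Woodworth et al.~\cite{woodworth} and Tyurin~\cite{tyurin} prove lower bounds for distributed stochastic optimization under limits on rounds and on bandwidth. Workers have unlimited memory in those models, so the bounds cannot separate a norm trigger from one that stores a copy.

\textbf{Streaming and Sketching - } Deterministic estimation of a Euclidean norm from a stream of updates needs memory linear in the dimension~\cite{ams}, and Chakrabarti and Kale~\cite{ck} treat large approximation factors. These bounds use the fact that the algorithm cannot see the current vector. A trigger can see it, so they do not apply here. If errors are allowed, short random sketches estimate distances~\cite{jl,ams}, and sketches have been used to trigger synchronization in deep learning~\cite{fda}.

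\textbf{Coverings and Quantization - } A quantized vector can be recovered from a short index and a nearby vector. Moniqua~\cite{moniqua} and the lattice schemes of Davies et al.~\cite{davies} use this to shorten messages, and we borrow it to shorten the memory of a trigger. Coverings of low multiplicity go back to Erd\H{o}s and Rogers~\cite{er}. Filtser~\cite{filtser} and Vander Woude et al.~\cite{rounding} use the Brunn--Minkowski inequality to show that a small ball must meet many cells of any partition of $\R^d$ into sets of bounded diameter.

\textbf{Our Contribution - } To our knowledge, no lower bound on the memory of an event trigger for training was known. We prove the following.
\begin{itemize}
\item We bound from below the number of messages of every $b$-bit trigger that enforces~\eqref{eq:safe} with probability one, under isotropic Gaussian noise and small drift (Theorem~\ref{thm:lower}). The trigger may be randomized and time-varying.
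\item We match this bound up to a logarithmic factor, and with the sharp constant when memory is small (Theorem~\ref{thm:upper}). Both bounds apply to the EventGraD update on every smooth loss that is bounded below, provided the run is long and the learning rate and neighbor weights are small (Corollary~\ref{cor:network}).
\item We find, up to an additive logarithmic term, the memory needed to imitate the full-copy trigger on all paths within a given tolerance (Theorem~\ref{thm:patient}).
\end{itemize}

The closest earlier results are the partition bounds of~\cite{filtser,rounding}. The volume computation in Theorem~\ref{thm:patient} is theirs, and the new step there is to extract a covering from an arbitrary trigger. Theorem~\ref{thm:lower} needs a different argument, because a trigger only has to be silent on typical paths. Our proof applies Talagrand's transportation inequality~\cite{talagrand} to a nested family of convex sets at many time scales. Related potentials are used for chasing nested convex bodies~\cite{nested}, and the information that a memory state holds about past steps of a random walk is used for the coin problem~\cite{coin}.

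\section{Problem Formulation}
\label{sec:probform}

We follow one parameter $x_0,x_1,\ldots\in\R^d$ at one PE, with $d\ge2$. Norms are Euclidean and $B(x,R)$ is a closed ball. A \emph{trigger with $b$ bits} has a state $m_k\in\{0,\dots,2^b-1\}$ and makes decisions $e_k\in\{0,1\}$ according to
\begin{equation}
\label{eq:trigger}
m_0=\phi_0(x_0,\omega),\qquad (m_k,e_k)=\phi_k(m_{k-1},x_{k-1},x_k,\omega).
\end{equation}
The $\phi_k$ are arbitrary Borel maps and $\omega$ is a random seed. Neither the seed nor the iteration counter is charged to the memory. Iteration $k$ is an \emph{event} if $e_k=1$. We set $\hat x_0=x_0$, and $\hat x_k=x_k$ at an event and $\hat x_k=\hat x_{k-1}$ otherwise. The number of messages in $K$ iterations is $M=\sum_{k=1}^Ke_k$.

The trigger is \emph{$\delta$-safe} if~\eqref{eq:safe} holds for every path, seed and $k$. Its thresholds may be adaptive, provided they stay below $\delta$. It is \emph{$r$-patient} if, for every path and seed, $e_k=0$ whenever $\|x_k-\hat x_{k-1}\|\le r$. The \emph{full-copy trigger} stores $\hat x_{k-1}$ and fires exactly when $\|x_k-\hat x_{k-1}\|>\delta$.

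For a network of $n$ PEs with a symmetric doubly stochastic matrix $W$, we consider the update
\begin{equation}
\label{eq:update}
x_{k+1,i}=W_{ii}\,x_{k,i}+\sum_{j\ne i}W_{ij}\,\hat x_{k,j}-\gamma\nabla F_i(x_{k,i};\xi_{k,i}),\qquad x_{0,i}=0 ,
\end{equation}
where $\gamma$ is the learning rate and $\nabla F_i$ is a stochastic gradient of the local loss $f_i$. For simplicity, the model in~\eqref{eq:update} consists of one tensor. This is EventGraD as described in words in~\cite[Section~4]{eventgrad}, where a PE averages its own model with the values received last. The recursion displayed there also replaces $x_{k,i}$ by $\hat x_{k,i}$, which presupposes a stored copy.

\section{Proposed Algorithms}
\label{sec:alg}

Algorithm~\ref{alg:length} repairs the norm trigger at no extra cost in memory. It adds up the lengths of the steps since the last event, rounding upward, and is safe by the triangle inequality.

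\begin{algorithm}
\caption{: Path-Length Trigger}
\label{alg:length}
\begin{algorithmic}
\State $m\gets0$
\For{$k=1,2,\dots$}
\State $m\gets m+\lceil(2^b-1)\|x_k-x_{k-1}\|/\delta\rceil$
\If{$m\ge2^b$}
\State Send $x_k$ and set $m\gets0$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

This trigger cannot notice that noisy steps cancel. Algorithm~\ref{alg:ref} does notice, by keeping a coarse reference point $z$ near $\hat x_k$. For $0<r<\delta$, let
\begin{equation}
\label{eq:radii}
\rho=\frac{\delta-r}{2},\qquad R=\frac{\delta+r}{2},\qquad \kappa=\frac{R}{\rho}=\frac{\delta+r}{\delta-r}.
\end{equation}
We fix a set $\mathcal Z\subset\R^d$ that meets every ball of radius $\rho$ and has not many more than $\kappa^d$ points in any ball of radius $R$ (Lemma~\ref{lem:cover}). Since the trigger sees the current parameter, it only has to remember which of the nearby points of $\mathcal Z$ is $z$.

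\begin{algorithm}
\caption{: Reference-Point Trigger}
\label{alg:ref}
\begin{algorithmic}
\State Order $\mathcal Z$ lexicographically and let $z$ be the first point of $\mathcal Z\cap B(x_0,\rho)$
\State Store the rank of $z$ in $\mathcal Z\cap B(x_0,R)$
\For{$k=1,2,\dots$}
\State Recover $z$ from $x_{k-1}$ and the stored rank
\If{$\|x_k-z\|>R$}
\State Send $x_k$ and let $z$ be the first point of $\mathcal Z\cap B(x_k,\rho)$
\EndIf
\State Store the rank of $z$ in $\mathcal Z\cap B(x_k,R)$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Analysis}
\label{sec:analysis}

Write $\N_v$ for the Gaussian law on $\R^d$ with mean zero and covariance $(v/d)I$. Its mean squared norm is $v$.

\begin{assumption}
\label{ass:noise}
The point $x_0$ is deterministic, and the parameter is adapted to a filtration $(\mathcal F_k)$ for which $\omega$ is $\mathcal F_0$-measurable. Moreover,
\[
x_k=x_{k-1}+\mu_k+\zeta_k ,
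\]
where the drift $\mu_k$ is $\mathcal F_{k-1}$-measurable and the noise $\zeta_k\sim\N_{s^2}$ is independent of $\mathcal F_{k-1}$.
\end{assumption}

The drift contains the true gradient and the pull of the neighbors. It may depend on earlier decisions of the trigger. Let
\[
\tau=\frac{\delta^2}{s^2},\qquad \beta=\frac bd,\qquad \nu^2=\frac1K\sum_{k=1}^K\E\|\mu_k\|^2 .
\]

\begin{theorem}
\label{thm:lower}
For every $\varepsilon\in(0,\frac12]$ there is $c>0$ with the following property. Suppose that Assumption~\ref{ass:noise} holds, that $\log_2\tau\le b\le d$, and that
\begin{equation}
\label{eq:regime}
\tau\ge\frac1c,\qquad \Big(\frac{\nu^2}{s^2}+\frac1K\Big)\,\tau\ln^2\tau\le c .
\end{equation}
If a trigger with $b$ bits satisfies~\eqref{eq:safe} with probability one for all $k\le K$, then
\[
\frac{\E M}{K}\ \ge\ \min\Big\{\frac{1-\varepsilon}{\sqrt\tau},\ \frac{c}{\beta\tau\ln(2/\beta)}\Big\}.
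\]
\end{theorem}
\begin{proof}
See the appendix.
\end{proof}

Up to the logarithm, \eqref{eq:regime} says that the run is longer than $\tau$ iterations and that noise moves the parameter further in $\tau$ iterations than drift does. Triggers with fewer than $\log_2\tau$ bits are covered by adding unused bits.

The proof follows the convex hull of the values of $\hat x_k$ that are consistent with $(x_k,m_k)$. This set lies in $B(x_k,\delta)$ and can only grow between events. If events are rare, the set must lag behind the most recent steps. On the other hand, $b$ bits allow almost no lag over a long window, and they allow the lag to change very little when the window is halved.

\begin{theorem}
\label{thm:upper}
Algorithms~\ref{alg:length} and~\ref{alg:ref} are $\delta$-safe. Algorithm~\ref{alg:ref} is $r$-patient and uses at most $d\log_2\kappa+C_0\log_2(d\kappa)$ bits, where $C_0$ is an absolute constant. Under Assumption~\ref{ass:noise}, Algorithm~\ref{alg:length} with $b\ge1$ bits and Algorithm~\ref{alg:ref} satisfy, respectively,
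\[
\frac{\E M}{K}\le\frac{s+\nu}{\delta}+2^{-b}
\qquad\text{and}\qquad
\frac{\E M}{K}\le\frac{s^2+2\delta\nu+\nu^2+\delta^2/K}{r\delta}.
\]
The full-copy trigger satisfies the second bound with $r=\delta$.
\end{theorem}
\begin{proof}
See the appendix.
\end{proof}

We now apply both theorems to the network.

\begin{assumption}
\label{ass:network}
Each $f_i$ is bounded below and has an $L$-Lipschitz gradient. The errors $\nabla F_i(x_{k,i};\xi_{k,i})-\nabla f_i(x_{k,i})$ have law $\N_{\sigma^2}$ and are independent of each other and of the past.
\end{assumption}

Here $s=\gamma\sigma$. Let $\Delta=\frac1n\sum_i(f_i(0)-\inf f_i)$ and $\eta=\max_i(1-W_{ii})$.

\begin{corollary}
\label{cor:network}
There is an absolute constant $C$ and, for every $\varepsilon\in(0,\frac12]$, a constant $c>0$ with the following property. Suppose that Assumption~\ref{ass:network} holds, that $\tau\ge1/c$, that $C\log_2(d\tau)\le b\le d$, and that
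\[
\Big(\frac{\Delta}{\gamma\sigma^2K}+\gamma L+\eta+\frac1K\Big)\,\tau\ln^2\tau\le c .
\]
Let $nKq^*$ be the infimum of the expected total number of events in~\eqref{eq:update} over all choices of a $\delta$-safe trigger with $b$ bits at each PE. Then
\[
\min\Big\{\frac{1-\varepsilon}{\sqrt\tau},\ \frac{c}{\beta\tau\ln(2/\beta)}\Big\}
\ \le\ q^*\ \le\
\min\Big\{\frac{1+\varepsilon}{\sqrt\tau},\ \frac{7}{\beta\tau}\Big\}.
\]
With full-copy triggers, the expected total is at most $(1+\varepsilon)nK/\tau$.
\end{corollary}
\begin{proof}
See the appendix.
\end{proof}

The lower bound holds for each family of losses in this class, and not only for a worst case. For example, fix $L$, $\sigma$ and $\Delta$, and let $K$ be large, with $\gamma=K^{-1/2}$, $\eta\le K^{-1/2}$, $\tau=\sqrt K/\ln^3K$ and $d\ge K$. Full-copy triggers then send $\mathcal O(\sqrt K\ln^3K)$ messages per PE on average. Safe triggers with at most $d/K^{1/4}$ bits must send at least $K^{3/4}$.

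The last result makes no assumption on the dynamics. It concerns triggers that are defined for all $k$ and all starting points.

\begin{theorem}
\label{thm:patient}
Let $0<r<\delta$. Every $\delta$-safe, $r$-patient trigger with $b$ bits has
\[
2^b\ \ge\ \max\Big\{\Big(\frac{\delta+r}{\delta-r}\Big)^{d},\ d+1\Big\}.
\]
Hence, by Theorem~\ref{thm:upper}, the least memory of such a trigger is $d\log_2\kappa+\mathcal O(\log(d\kappa))$ bits.
\end{theorem}
\begin{proof}
See the appendix.
\end{proof}

\section{Implementation}
\label{sec:impl}

Algorithm~\ref{alg:length} needs the norm of each update and one counter per parameter, so it can replace a norm trigger directly. Algorithm~\ref{alg:ref} shows what is possible in principle. Its set $\mathcal Z$ comes from a probabilistic argument, and we do not count the cost of describing or searching this set. Table~\ref{tab:bits} evaluates the resulting formula. We report no experiments.

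\begin{table}[h!]
\centering
\caption{The ratio $\delta/r=(2^\beta+1)/(2^\beta-1)$ as $d\to\infty$. It is the smallest tolerance that $\beta$ bits per entry allow. It is also the factor by which the message bound for Algorithm~\ref{alg:ref} exceeds the bound for a full copy.}
\label{tab:bits}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
\textbf{Bits per entry} & $1/2$ & $1$ & $2$ & $4$ & $8$\\
\hline
$\delta/r$ & $5.83$ & $3$ & $1.67$ & $1.13$ & $1.01$\\
\hline
\end{tabular}
\end{table}

Three restrictions matter when the lower bounds are applied. First, \eqref{eq:safe} must hold with probability one. If it may fail with probability $p$, a random projection to $\mathcal O(\log(K/p))$ dimensions preserves all distances along a fixed path up to a constant factor~\cite{jl}. Our results show that a short sketch must accept such failures or lose most of the saving. Second, the trigger reads only what appears in~\eqref{eq:trigger}. A trigger that also consults a momentum buffer or the stored models of its neighbors is not covered. Third, Corollary~\ref{cor:network} needs neighbor weights somewhat below $1/\tau$, so it does not cover the ring weights $1/3$ suggested in~\cite{eventgrad}. This last restriction does not affect Theorem~\ref{thm:patient}.

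\section{Conclusion}
\label{sec:conc}

When Gaussian noise dominates the updates, a trigger as small as that of EventGraD can enforce~\eqref{eq:safe} for a large parameter with probability one only at the square root of the full-copy saving. A constant fraction of that saving requires a constant number of bits per entry. We have not closed the factor $\ln(2/\beta)$ between our bounds at intermediate memory sizes. The trade-off under strong mixing also remains open.

\section{Appendix}

We begin with four lemmas. Below, $D(\cdot\|\cdot)$ is relative entropy and $h$ is differential entropy, both in nats.

\begin{lemma}
\label{lem:transport}
Let $X$ be a random vector in $\R^d$, let $\mathcal H$ be a $\sigma$-field, and let $\iota=\frac1d\E D(\law(X\mid\mathcal H)\,\|\,\N_v)$. On an enlarged probability space there is $X^*\sim\N_v$, independent of $\mathcal H$, with $\E\|X-X^*\|^2\le2v\iota$.
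\end{lemma}
\begin{proof}
Talagrand's inequality~\cite{talagrand} states that a law $\pi$ on $\R^d$ can be coupled to the standard Gaussian law $\N_d$ with mean squared distance at most $2D(\pi\|\N_d)$. Rescale, apply this to each conditional law, and select the optimal couplings measurably~\cite[Corollary~5.22]{villani}.
\end{proof}

\begin{lemma}
\label{lem:sets}
Suppose that Assumption~\ref{ass:noise} holds and that~\eqref{eq:safe} holds almost surely for $k\le K$. There are compact convex sets $C_k$, each a measurable function of $(\omega,x_k,m_k)$, such that almost surely
\[
\hat x_k\in C_k\subset B(x_k,\delta),\qquad\text{and}\qquad C_{k-1}\subset C_k\ \text{ if }e_k=0 .
\]
\end{lemma}
\begin{proof}
Given $(\omega,x_0,\dots,x_{k-1})$, the vector $x_k$ has a positive density. Hence the law of $(\omega,x_0,\dots,x_K)$ has the same null sets as the law obtained with zero drift, and we may work under the latter.

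Let $\pi_k$ be the conditional law of $\hat x_k$ given $y_k=(\omega,x_k,m_k)$, and let $C_k$ be the closed convex hull of its support. The first claim follows. With zero drift, $\hat x_{k-1}$ and $x_k$ are independent given $y_{k-1}$. So $\pi_{k-1}$ is also the law of $\hat x_{k-1}$ given the pair $(y_{k-1},x_k)$, and this pair determines $e_k$ and $C_k$. On $\{e_k=0\}$ we have $\hat x_{k-1}=\hat x_k\in C_k$ almost surely, and therefore $\pi_{k-1}(C_k)=1$. As $C_k$ is closed and convex, it contains $C_{k-1}$.
\end{proof}

Let $P_k$ be the projection onto $C_k$, and define
\[
\Phi_k(p)=\|p-x_k\|^2-\dist(p,C_k)^2=\max_{a\in C_k}\big\{2\langle p-x_k,a-x_k\rangle-\|a-x_k\|^2\big\}.
\]
This function is convex, and $\nabla\Phi_k(p)=2(P_kp-x_k)$. Thus $\Phi_k$ is $2\delta$-Lipschitz, its gradient is $2$-Lipschitz, and $|\Phi_k(p)|\le2\delta\|p-x_k\|+\delta^2$.

\begin{lemma}
\label{lem:pyth}
Let $k<t$, and let $\chi$ be the indicator of an event in $(k,t]$. Almost surely, for all $p$,
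\begin{align*}
\|P_kp-P_tp\|^2\le{}&\dist(p,C_k)^2-\dist(p,C_t)^2\\
&+2\chi\,(\|p-x_t\|+\delta)(\delta+\|\hat x_t-x_k\|).
\end{align*}
\end{lemma}
\begin{proof}
Expanding $\|p-P_kp\|^2$ gives
\[
\|P_kp-P_tp\|^2=\dist(p,C_k)^2-\dist(p,C_t)^2+2\langle p-P_tp,\,P_kp-P_tp\rangle .
\]
For $a\in C_t$ we have $\langle p-P_tp,a-P_tp\rangle\le0$, so the inner product above is at most $(\|p-x_t\|+\delta)\|P_kp-a\|$. If $\chi=0$, then $C_k\subset C_t$ and we take $a=P_kp$. Otherwise we take $a=\hat x_t$.
\end{proof}

The next lemma is a standard random covering argument in the style of~\cite{er}.

\begin{lemma}
\label{lem:cover}
Let $0<\rho\le R$ and $\kappa=R/\rho$. There is a set $\mathcal Z\subset\R^d$ that meets every ball of radius $\rho$ and has $\mathcal O(d\ln(d\kappa)\,\kappa^d)$ points in every ball of radius $R$, with an absolute constant.
\end{lemma}
\begin{proof}
On the torus $\R^d/(6R\mathbb Z)^d$, take a grid of $Q\le(7\kappa d^{3/2})^d$ points such that every point of the torus is within $\rho/d$ of the grid. Sample a homogeneous Poisson process with $a=\ln(3Q)$ points on average in a ball of radius $\rho-\rho/d$. Such a ball is empty with probability $e^{-a}$. A ball of radius $R+\rho/d$ has mean count at most $a\kappa^d(\frac{d+1}{d-1})^d\le a':=9a\kappa^d$. Its count exceeds $3a'$ with probability at most $e^{(e-1)a'-3a'}\le e^{-a}$. With probability at least $1/3$, neither failure occurs for any ball centered on the grid. Extend such a sample periodically.
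\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
Rescale so that $s=1$ and $\delta^2=\tau$. Fix $\varepsilon$ and suppose that no $c$ works. Then there is a sequence of counterexamples with $c\to0$. All limits below are taken along this sequence, inequalities are asserted for its late terms, and implied constants depend only on $\varepsilon$. By~\eqref{eq:regime} and $d\ge\log_2\tau$,
\begin{equation}
\label{eq:limits}
\tau\to\infty,\qquad d\to\infty,\qquad \delta\nu\ln\tau\to0,\qquad \frac{\tau\ln(2K)}{K}\to0 .
\end{equation}

\medskip\noindent\emph{Step 1: Choice of scales.}
Divide the run into disjoint windows of length $\lceil16\tau\rceil$. The total noise in a window has norm above $3\delta$ with probability $1-o(1)$. The expected number of windows in which $\sum\|\mu_k\|>\delta$ is at most $K\nu/\delta=o(K/\tau)$. A window without an event has displacement at most $2\delta$. Hence $\E M\ge K/(17\tau)$. For a counterexample this forces $\beta\ln(2/\beta)\le17c$, so $\beta\to0$.

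Let $q=\max\{\E M/K,\ \min(\beta^{-1/2},\tau^{1/4})/\tau\}$. Then
\begin{equation}
\label{eq:q}
\E M\le qK,\qquad q\delta\le1-\varepsilon,\qquad q\tau\to\infty,\qquad q\tau\beta\ln(2/\beta)\to0 .
\end{equation}
Define
\[
\Lambda=\frac{24}{\varepsilon},\quad \lambda=\Lambda\delta,\quad
\ell_0=\Big\lfloor\frac{(1-\varepsilon)^2}{q^2\tau}\Big\rfloor,\quad
\ell_j=2^j\ell_0,\quad u=\lambda\sqrt{\ell_0}.
\]
We have $\ell_0\ge1$ and $\frac13\le q\delta\sqrt{\ell_0}\le1-\varepsilon$. Since $q\ell_0\le1/(q\tau)\to0$, there is $J\ge1$ with $1/q\le\ell_J<2/q$. These choices give
\begin{equation}
\label{eq:scales}
\ell_J=o(\tau),\qquad \ell_J\le\frac{6u}{\Lambda}\le\frac u8,\qquad
\theta:=\frac{u}{\ell_0}\le3\Lambda q\tau,\qquad 2^J\le18q\tau .
\end{equation}
As $q\tau\le\min\{1/\beta,\sqrt\tau\}$, both $J=\mathcal O(\ln(2/\beta))$ and $J=\mathcal O(\ln\tau)$ hold. All estimates below are uniform in $0\le j\le J$.

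\medskip\noindent\emph{Step 2: Test points.}
Let $t$ be uniform on $\{\ell_J+1,\dots,K\}$ and let $g\sim\N_1$, both independent of everything else. Put
\[
t_j=t-\ell_j,\qquad A_j=\frac{x_t-x_{t_j}}{\ell_j},\qquad
p_j=x_t-uA_j+\sqrt{\lambda^2-u^2/\ell_j}\;g .
\]
For a fixed $k$, let $w_k(v)=\E\,\Phi_k(x_k+\sqrt v\,g)$. We study the quantities
\[
Y_j=\E\,\Phi_t(p_j)-\E\,w_t(\lambda^2),\qquad Z_j=\E\|P_{t_j}p_j-P_tp_j\|^2 .
\]
The first measures how much $C_t$ lags behind the last $\ell_j$ steps. We will show that $Y_0\ge\varepsilon u$ and that $Y_0\le o(u)$, which is a contradiction.

Let $\bar\mu_j=\ell_j^{-1}\sum_{t_j<k\le t}\|\mu_k\|$. Averaging over $t$ gives
\begin{equation}
\label{eq:drift}
\E\bar\mu_j^2\le\frac1{\ell_j}\E\sum_{t_j<k\le t}\|\mu_k\|^2\le2\nu^2 .
\end{equation}
Since $\ell_J\nu^2\to0$, it follows that
\begin{equation}
\label{eq:disp}
\E\|x_t-x_{t_j}\|^2=(1+o(1))\,\ell_j\le u .
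\end{equation}

Given $t$, split $p_j-x_{t_j}=(1-u/\ell_j)(x_t-x_{t_j})+\sqrt{\lambda^2-u^2/\ell_j}\,g$ into its Gaussian part and its drift part. The Gaussian part is independent of $\mathcal F_{t_j}$ and has law $\N_{v_j}$, where $v_j=\lambda^2+\ell_j-2u$. The drift part has norm at most $u\bar\mu_j$. Likewise, for $j<J$, the vector $p_j-x_{t_{j+1}}$ has a Gaussian part that is independent of $\mathcal F_{t_{j+1}}$ and has law $\N_{v_j+\ell_j}=\N_{v_{j+1}}$. Its drift part has norm at most $2u\bar\mu_{j+1}$. Each $\Phi_k$ is $2\delta$-Lipschitz, so
\begin{align}
\E\,\Phi_{t_j}(p_j)&=\E\,w_{t_j}(v_j)+\mathcal O(\delta\nu u),\label{eq:old1}\\
\E\,\Phi_{t_{j+1}}(p_j)&=\E\,\Phi_{t_{j+1}}(p_{j+1})+\mathcal O(\delta\nu u)\qquad(j<J).\label{eq:old2}
\end{align}
For every $k$ we have $|w_k(v_j)-w_k(\lambda^2)|\le2\delta|\sqrt{v_j}-\lambda|\le4u/\Lambda$. Also $|w_k(\lambda^2)|=\mathcal O(\tau)$, so replacing $t_j$ by $t$ changes $\E\,w_{t_j}(\lambda^2)$ by $\mathcal O(\tau\ell_j/K)=o(u)$. Thus~\eqref{eq:old1} yields
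\begin{equation}
\label{eq:old3}
\E\,\Phi_{t_j}(p_j)\ge\E\,w_t(\lambda^2)-4u/\Lambda-o(u).
\end{equation}

\medskip\noindent\emph{Step 3: Rare events force a lag.}
We take expectations in Lemma~\ref{lem:pyth} with $k=t_j$ and $p=p_j$. By~\eqref{eq:disp},
\begin{align*}
\E\big[\|p_j-x_{t_j}\|^2-\|p_j-x_t\|^2\big]&=(1-2u/\ell_j)\,\E\|x_t-x_{t_j}\|^2\\
&=\ell_j-2u+o(u).
\end{align*}
Together with~\eqref{eq:old3} and $\ell_j\le6u/\Lambda$, this gives
\begin{equation}
\label{eq:distdiff}
\E\big[\dist(p_j,C_{t_j})^2-\dist(p_j,C_t)^2\big]\le Y_j-2u+10u/\Lambda+o(u).
\end{equation}

We turn to the term containing $\chi$. Averaging over $t$ gives $\E\chi\le(1+o(1))q\ell_j$. We have $\|p_j-x_t\|\le U+u\bar\mu_j$, where $U$ is the norm of a vector with law $\N_{\lambda^2}$. If $\chi=1$, then $\|\hat x_t-x_{t_j}\|\le V+\ell_j\bar\mu_j$, where $V=\max_{t_j<k\le t}\|\zeta_{t_j+1}+\dots+\zeta_k\|$. Doob's inequality gives $\E V^4=\mathcal O(\ell_j^2)$. In the product $(U+\delta+u\bar\mu_j)(\delta+V+\ell_j\bar\mu_j)$, the terms that contain $\bar\mu_j$ therefore have total expectation $\mathcal O(\delta\nu u+\tau\nu^2u)=o(u)$, by~\eqref{eq:drift} and Cauchy--Schwarz.

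The remaining term is $(U+\delta)(\delta+V)$. A vector with law $\N_v$ has norm above $(1+y)\sqrt v$ with probability at most $e^{-dy^2/2}$, and $d\ge\beta^{-1}\ln\tau$. So, outside a set of probability $o(\tau^{-2})$, we have $U\le(1+\beta^{1/4})\lambda$ and $V\le2\sqrt{\ell_j}=o(\delta)$. The term has second moment $\mathcal O(\tau^2)$, so the exceptional set contributes $o(1)$. Hence the last term in Lemma~\ref{lem:pyth} has expectation at most
\[
2\big(1+1/\Lambda+o(1)\big)\lambda\delta q\ell_j+o(u).
\]
Since $\lambda\delta q\ell_j\le2^j(1-\varepsilon)u$, adding~\eqref{eq:distdiff} gives
\[
0\le Z_j\le Y_j+\Big[2^{j+1}(1-\varepsilon)\big(1+1/\Lambda+o(1)\big)-2+10/\Lambda+o(1)\Big]u .
\]
For $j=0$ the bracket is at most $-2\varepsilon+12/\Lambda+o(1)\le-\varepsilon$. We conclude that
\begin{equation}
\label{eq:lag}
Y_0\ge\varepsilon u,\qquad\text{and}\qquad Z_j\le Y_j+2^{j+1}u\quad(0\le j\le J).
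\end{equation}

\medskip\noindent\emph{Step 4: The information in the memory.}
For $j<J$ define
\begin{gather*}
X_j=A_j-A_{j+1},\qquad \mathcal H_j=\sigma(t,\omega,x_0,\dots,x_{t_{j+1}},x_t,m_t),\\
\iota_j=\tfrac1d\,\E D\big(\law(X_j\mid\mathcal H_j)\,\big\|\,\N_{1/(2\ell_j)}\big).
\end{gather*}
Let $\mathcal H_J=\sigma(t,\omega,x_t,m_t)$ and $\iota_J=\frac1d\E D(\law(A_J\mid\mathcal H_J)\,\|\,\N_{1/\ell_J})$. We claim that
\begin{equation}
\label{eq:info}
\sum_{j<J}\iota_j\le\beta+\ell_J\nu^2,\qquad
\iota_J\le\beta+\ell_J\nu^2+\frac{2\ell_J\ln(2K)}{K}.
\end{equation}

Fix $t$. Compare the law of $(\omega,x_0,\dots,x_t,m_t)$ with a reference law that agrees with it on $(\omega,x_0,\dots,x_{t_J})$, has independent $\N_1$ increments afterwards, and makes $m_t$ uniform and independent of the rest. By the chain rule and convexity, the relative entropy is at most
\begin{equation}
\label{eq:kl}
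b\ln2+\frac d2\sum_{t_J<k\le t}\E\|\mu_k\|^2 .
\end{equation}
Now use the chain rule in a different order. First reveal $\mathcal H_{J-1}$, and then reveal the path on $(t_{j+1},t_j]$ for $j=J-1,\dots,0$. Given $\mathcal H_j$, that segment determines $X_j$. Moreover, $2\ell_jX_j$ is the difference of two consecutive displacements over $\ell_j$ steps. Under the reference law it is independent of their sum, so there $X_j$ has law $\N_{1/(2\ell_j)}$ given $\mathcal H_j$. Data processing and~\eqref{eq:drift} now prove the first claim, after averaging over $t$.

For the second claim, again fix $t$ and write $S=x_t-x_{t_J}$. Dropping $m_t$ from the conditioning lowers the mean relative entropy by at most $b\ln2$. Expanding $h(x_{t_J},x_t\mid\omega)$ in both orders shows that
\begin{align*}
\E D\big(\law(S\mid\omega,x_t)\,\|\,\N_{\ell_J}\big)={}&\E D\big(\law(S\mid\omega,x_{t_J})\,\|\,\N_{\ell_J}\big)\\
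&+h(x_t\mid\omega)-h(x_{t_J}\mid\omega).
\end{align*}
The first term on the right is at most the drift term in~\eqref{eq:kl}. For $1\le k\le K$ we have $\E\|x_k-x_0\|^2\le(\sqrt K+K\nu)^2\le(2K)^2$. Gaussian laws maximize entropy for a given second moment, so
\[
h(\zeta_1)\le h(x_k\mid\omega)\le h(\zeta_1)+d\ln(2K).
\]
When we average over $t$, the entropy differences telescope to at most $d\,\ell_J\ln(2K)/(K-\ell_J)$. This proves~\eqref{eq:info}.

\medskip\noindent\emph{Step 5: Small memory forbids a lag.}
We start at the longest scale. Apply Lemma~\ref{lem:transport} to $A_J$ and $\mathcal H_J$, keeping $g$ independent. Let $p^*$ be $p_J$ with $A_J$ replaced by $A_J^*$. Given $\mathcal H_J$, which determines $\Phi_t$, the vector $p^*-x_t$ has law $\N_{\lambda^2}$. Hence $\E\Phi_t(p^*)=\E w_t(\lambda^2)$. By~\eqref{eq:info} and $\ell_J\ge1/q$,
\begin{equation}
\label{eq:top}
Y_J\le2\delta u\sqrt{2\iota_J/\ell_J}\le3u\sqrt{q\tau\beta+\tau\nu^2+2\tau\ln(2K)/K}=o(u).
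\end{equation}

Now let $j<J$. Apply Lemma~\ref{lem:transport} to $X_j$ and $\mathcal H_j$, and this time set
\[
p^*=x_t-u(A_{j+1}+X_j^*)+\sqrt{\lambda^2-u^2/\ell_j}\;g .
\]
Then
\begin{equation}
\label{eq:close}
\E\|p_j-p^*\|^2\le u^2\iota_j/\ell_j=2^{-j}u\,\theta\iota_j .
\end{equation}
Given $\mathcal H_j$, both $p^*$ and $p_{j+1}$ equal $x_t-uA_{j+1}$ plus a vector with law $\N_{\lambda^2-u^2/\ell_{j+1}}$. The field $\mathcal H_j$ determines $x_t$, $C_t$, $x_{t_{j+1}}$ and $C_{t_{j+1}}$. So $p^*$ and $p_{j+1}$ have the same joint law with these four objects. Let $\Psi=\Phi_t-\Phi_{t_{j+1}}$. Using~\eqref{eq:old2}, we get
\[
Y_j-Y_{j+1}=\E[\Phi_t(p_j)-\Phi_t(p^*)]=\E[\Psi(p_j)-\Psi(p^*)]+\mathcal O(\delta\nu u).
\]
Since $\nabla\Phi_t$ is $2$-Lipschitz and $\Phi_{t_{j+1}}$ is convex,
\[
\Psi(p_j)-\Psi(p^*)\le\langle\nabla\Psi(p^*),p_j-p^*\rangle+\|p_j-p^*\|^2 .
\]
Here $\nabla\Psi(p)=2(P_tp-P_{t_{j+1}}p)-2(x_t-x_{t_{j+1}})$. Suppose that $Y_{j+1}\le u$. Then~\eqref{eq:lag} gives $Z_{j+1}\le5\cdot2^ju$, and with~\eqref{eq:disp} we obtain
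\[
\big(\E\|\nabla\Psi(p^*)\|^2\big)^{1/2}\le2\sqrt{Z_{j+1}}+2\sqrt u\le8\sqrt{2^ju}.
\]
By Cauchy--Schwarz and~\eqref{eq:close}, the bound $Y_{j+1}\le u$ therefore implies
\begin{equation}
\label{eq:step}
Y_j\le Y_{j+1}+u\Big[8\sqrt{\theta\iota_j}+\theta\iota_j+\mathcal O(\delta\nu)\Big].
\end{equation}

From~\eqref{eq:limits}, \eqref{eq:q}, \eqref{eq:scales}, \eqref{eq:info} and the two bounds on $J$,
\[
J\theta\sum_{j<J}\iota_j=\mathcal O\big(q\tau\beta\ln(2/\beta)+\tau\nu^2\ln\tau\big)\to0,\qquad J\delta\nu\to0 .
\]
By Cauchy--Schwarz, the brackets in~\eqref{eq:step} thus add up to $o(1)$. The bound in~\eqref{eq:top} and all the increments in~\eqref{eq:step} together amount to $o(u)$, which is eventually below $u$. Downward induction on $j$ now shows that~\eqref{eq:step} applies at every scale and that $Y_0\le o(u)$. This contradicts~\eqref{eq:lag}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
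Algorithm~\ref{alg:length} maintains $\|x_k-\hat x_k\|\le m_k\delta/(2^b-1)\le\delta$. Each event uses up counter increments that total at least $2^b$. So $2^bM\le\sum_k(2^b\|x_k-x_{k-1}\|/\delta+1)$, and the first bound follows by taking expectations.

In Algorithm~\ref{alg:ref}, let $z_k$ be the reference point after iteration $k$. We always have $\|\hat x_k-z_k\|\le\rho$ and $\|x_k-z_k\|\le R$. Safety follows from $\rho+R=\delta$, patience from $\rho+r=R$, and the memory bound from Lemma~\ref{lem:cover}. Since $R^2-\rho^2=r\delta$,
\[
\|x_k-z_k\|^2\le\|x_k-z_{k-1}\|^2-r\delta\,e_k .
\]
By Assumption~\ref{ass:noise},
\[
\E\|x_k-z_{k-1}\|^2\le\E\|x_{k-1}-z_{k-1}\|^2+2\delta\,\E\|\mu_k\|+\E\|\mu_k\|^2+s^2 .
\]
Summing over $k$ gives $r\delta\,\E M\le\delta^2+K(s^2+2\delta\nu+\nu^2)$. For the full-copy trigger, use the same argument with $z_k=\hat x_k$, $\rho=0$ and $R=\delta$.
\end{proof}

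\begin{proof}[\textbf{Proof of Corollary~\ref{cor:network}}]
For $X=[x_1\cdots x_n]$, let
\[
\mathcal V(X)=\gamma\sum_if_i(x_i)+\tfrac12\operatorname{tr}\big(X(I-W)X^\top\big).
\]
The eigenvalues of $I-W$ lie in $[0,2\eta]$. So $\mathcal V(0)-\inf\mathcal V\le n\gamma\Delta$, and $\nabla\mathcal V$ is Lipschitz with constant $L'=\gamma L+2\eta\le\frac12$. The drift of~\eqref{eq:update} at step $k+1$ is the matrix $\mu=-\nabla\mathcal V(X_k)+\mathcal E$. The $i$-th column of $\mathcal E$ is $\sum_{j\ne i}W_{ij}(\hat x_{k,j}-x_{k,j})$, which has norm at most $\eta\delta$ by safety. With Frobenius norms,
\begin{align*}
\E\mathcal V(X_{k+1})-\E\mathcal V(X_k)&\le\E\langle\mathcal E-\mu,\mu\rangle+\tfrac{L'}2\big(\E\|\mu\|^2+ns^2\big)\\
&\le-\tfrac12\E\|\mu\|^2+n\eta^2\delta^2+\tfrac{L'}2ns^2 .
\end{align*}
Let $\nu_i$ be the value of $\nu$ at PE $i$. Summing over $k$ and using $\eta\tau\le1$, we find for any safe triggers that
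\[
\frac1n\sum_i\frac{\nu_i^2}{s^2}\le\frac{2\Delta}{\gamma\sigma^2K}+2\eta^2\tau+\gamma L+2\eta\le\frac{4c}{\tau\ln^2\tau}.
\]
All but $\sqrt c\,n$ of the PEs therefore have $(\nu_i^2/s^2)\,\tau\ln^2\tau\le4\sqrt c$. For small $c$, Theorem~\ref{thm:lower} with $\varepsilon/2$ applies to each of these PEs and gives the lower bound.

For the upper bounds, average Theorem~\ref{thm:upper} over the PEs and take $c$ small. Algorithm~\ref{alg:length} gives $(1+\varepsilon)/\sqrt\tau$, because $2^{-b}\le1/\tau$. The full-copy trigger gives $(1+\varepsilon)/\tau$. Algorithm~\ref{alg:ref} with $\kappa=2^{\beta/2}$ uses at most $b/2+C_0\log_2(2d)\le b$ bits if $C$ is large. It has $r/\delta=\tanh(\beta\ln2/4)\ge\beta/6$, which gives $7/(\beta\tau)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:patient}}]
Fix the seed. Let $S_k(x,m)$ be the set of values of $\hat x_k$ over all paths with $x_k=x$ and $m_k=m$. Suppose that $y$ is within distance $r$ of some point of $S_k(x,m)$. By patience, the trigger in state $m$ does not fire on the step from $x$ to $y$ at iteration $k+1$. If $m'$ is its new state, then
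\begin{equation}
\label{eq:merge}
S_k(x,m)\subset S_{k+1}(y,m')\subset B(y,\delta).
\end{equation}
For distinct $a,a'\in S_k(x,m)$, taking $y=a+r(a-a')/\|a-a'\|$ shows that $\|a-a'\|\le\delta-r$.

Call a nonempty set \emph{confusable at time $k$} if it lies in some $S_k(x,m)$, and \emph{confusable} if this holds for some $k$. Every singleton is confusable at time $0$. By~\eqref{eq:merge}, a confusable set stays confusable at all later times.

Take a finite set $\Gamma\subset\R^d$ and partition it into the smallest possible number of confusable sets $\Gamma_i$. They are all confusable at a common time $k$. We claim that no point $y$ lies in more than $2^b$ of the sets $\Gamma_i+B(0,r)$. Otherwise, two of the parts would lead to the same state $m'$ in~\eqref{eq:merge}. Their union would then be confusable, contrary to minimality.

Now let $0<\alpha<r$, and choose $\Gamma\subset B(0,T)$ so that the sets $U_i=\Gamma_i+B(0,\alpha)$ cover $B(0,T)$. Each $U_i$ has diameter at most $2(\rho+\alpha)$, with $\rho$ as in~\eqref{eq:radii}. The isodiametric inequality gives $\vol U_i\le\vol B(0,\rho+\alpha)$. The Brunn--Minkowski inequality then gives
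\[
\vol\big(\Gamma_i+B(0,r)\big)=\vol\big(U_i+B(0,r-\alpha)\big)\ge\Big(1+\frac{r-\alpha}{\rho+\alpha}\Big)^d\vol U_i .
\]
Summing over $i$, we obtain $2^b(T+r)^d\ge\big(\frac{\rho+r}{\rho+\alpha}\big)^dT^d$. Letting $T\to\infty$ and $\alpha\to0$ proves that $2^b\ge\kappa^d$.

Finally, for large $T$ the finitely many closed sets $\Gamma_i+B(0,r)$ cover a cube of side greater than $\delta+r$, and none of them meets two opposite faces. Lebesgue's covering theorem states that $d+1$ sets of any such cover have a common point. Hence $2^b\ge d+1$.
\end{proof}

\end{document}
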